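# Equipartition Above the Noise Threshold: a Worst-Case Lower Bound for the Noisy Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Kokot, Murad and Meila showed that the Laplacian of a manifold with tubular noise of amplitude $r$ retains the manifold's spectral data below a threshold $\lambda_1^V/r^2$. They predicted that recovery fails above it. We prove this prediction for eigenfunctions, with the exact constant, in the worst case over $C^s$ manifolds of dimension $d\ge3$ in $\mathbb R^D$, where $D\ge2d$ and $2\le s<1+d/2$. The range includes $C^3$ when $d\ge5$. For each small $r$ we construct a torus $\mathcal M_r$, converging in $C^s$ to a flat torus as $r\to0$. Under uniform tubular noise, all but a vanishing fraction of its noisy eigenfunctions with eigenvalue $O(r^{-2})$ divide their mass between manifold and noise in an explicit proportion. The manifold's limiting share is $1$ below the threshold and less than $1$ everywhere above it. At any fixed multiple of the threshold greater than one, it is $O(1/(D-d))$.

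## 1. Introduction

Spectral embeddings such as Diffusion Maps [2] tolerate noise because their leading eigenfunctions barely depend on it. Kokot, Murad and Meila [1] explain this for data in a tube of radius $r$ about a $C^3$ manifold. They compare the Laplacian of the tube with the Laplacian of the Sasaki metric, which separates manifold and noise exactly. Noise modes first appear at $\lambda_1^V/r^2$, where $\lambda_1^V$ is the spectral gap of the rescaled noise, and the guarantees of [1] stop there.

In their discussion, the authors predict that recovery is impossible beyond this point, because noise eigenvalues greatly outnumber those of the manifold. Counting alone cannot prove this. The Sasaki Laplacian has the same density of eigenvalues, yet every eigenfunction of the manifold lifts to an exact eigenfunction of it. A lower bound must show that the eigenfunctions themselves are contaminated, and that this happens for many of them at once.

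**Contributions** We first construct manifolds on which almost all eigenfunctions above the threshold are contaminated, and compute by how much (Theorem 3.1). Each mode of the noise receives mass in proportion to its density of states. The counting heuristic of [1] thus becomes an exact law on these examples. They are tori of dimension $d\ge3$ and codimension at least $d$, with uniform noise. As is usual in a worst-case bound, they depend on $r$, but they converge to a fixed flat torus in $C^s$ for a prescribed $s<1+d/2$.

Second, we show that sorting the eigenfunctions does not repair the loss on these examples. We compute the limiting error of an oracle that picks the best subset of noisy eigenfunctions to approximate a clean spectral subspace (Corollary 3.2). It is positive exactly when that subspace extends past the threshold.

## 2. Notation and Background

Let $\mathcal M\subset\mathbb R^D$ be a closed $d$-dimensional submanifold, and put $n=D-d$. For $r$ below the reach, $T_r(\mathcal M)$ is the tube of radius $r$ and $\pi$ is the nearest-point map. We treat two noise laws $\nu_\beta$, corresponding to the weighted and unweighted cases of [1].

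- $\nu_0$ is the law of a uniform point of $\mathcal M$ plus a uniform vector in the normal ball of radius $r$.
- $\nu_1$ is the uniform law on $T_r(\mathcal M)$.

The *noisy Laplacian* $\Delta_r\ge0$ is the Neumann operator of the form $\int|\nabla u|^2d\nu_\beta$. Let $\Pi$ be the orthogonal projection of $L^2(\nu_\beta)$ onto the functions $\phi\circ\pi$. For a unit vector $u$, we call $\|\Pi u\|^2$ its *signal fraction*. If $u$ has mean zero, this is the $R^2$ of the best regression of $u$ on the clean point.

### 2.1. The Spectrum of the Noise

Let $V\ge0$ be the Neumann Laplacian of the unit ball $B\subset\mathbb R^n$. Denote its distinct eigenvalues by $0=\mu_0<\mu_1<\cdots$, with projections $P_j$ and multiplicities $n_j$. In the notation of [1], $\mu_1=\lambda_1^V$.

We use two facts from [7, Proposition 2.3, Lemmas 2.5 and 3.6]. Each eigenspace consists of one radial function times the spherical harmonics of one degree, so it is irreducible under $O(n)$. The eigenvalue $\mu_1$ has degree one, so $n_1=n$.

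For $d\ge3$ and $E>0$, define
$$\rho_j(E)=\tfrac12n_j|S^{d-1}|(E-\mu_j)_+^{d/2-1},\qquad \rho=\sum_j\rho_j,$$
$$p(E)=\frac{\rho_0(E)}{\rho(E)}=\Big(\sum_{j\ge0}n_j(1-\mu_j/E)_+^{d/2-1}\Big)^{-1},$$
and set $p(0)=1$. The function $p$ is continuous, equals $1$ on $[0,\mu_1]$, and decreases strictly afterwards.

### 2.2. Comparison with the Sasaki Laplacian

The Sasaki Laplacian $\tilde\Delta_r$ on $L^2(\nu_0)$ commutes with averaging over the normal fibers. It acts as $\Delta_{\mathcal M}$ on fiber-constant functions and is at least $\mu_1/r^2$ on their orthogonal complement [1, Lemma 2.1]. The comparison of [1] has the following gap-free form.

**Lemma 2.1.** *Suppose the reach of $\mathcal M$ is at least $\tau$, and let $r\le\tau/2$ and $0<\delta<1$. A unit eigenfunction of either $r^2\Delta_r$ or $r^2\tilde\Delta_r$, with eigenvalue $E\le E_*$, lies within $Cr/\delta$ of the spectral subspace of the other operator for $[E-\delta,E+\delta]$. Here $C=C(d,\tau,E_*)$. In particular, every unit eigenfunction of $r^2\Delta_r$ with $E<\mu_1-\delta$ satisfies $\|u-\Pi u\|\le Cr/\delta$.*

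*Proof.* The two metrics and the two measures agree up to factors $1+O(r)$. Hence the eigenvalue equation for one operator holds for the other with an error $O(r)$ in the dual of the form norm. The spectral theorem gives the claim. ∎

## 3. Spectral Analysis Above the Threshold

### 3.1. Equipartition

**Theorem 3.1.** *Let $d\ge3$, $D\ge2d$ and $2\le s<1+d/2$. Let $\mathcal M_0\subset\mathbb R^D$ be a product of $d$ round circles. There are real-analytic embedded tori $\mathcal M_r$, with reach bounded below and with $\mathcal M_r\to\mathcal M_0$ in $C^s$ as $r\to0$, that have the following property.*

*For both noise laws, all $E_*,\delta>0$, and any choice of orthonormal eigenbases $(\lambda_i,u_i)$ of $\Delta_r$ on $T_r(\mathcal M_r)$,*
$$\#\Big\{i:\ r^2\lambda_i\le E_*,\ \ \big|\|\Pi u_i\|^2-p(r^2\lambda_i)\big|>\delta\Big\}=o(r^{-d}).\tag{3.1}$$

*The same manifold $\mathcal M_r$ also satisfies (3.1) with $r$ replaced by any amplitude in a subset of $[r,2r]$ of measure $(1-o(1))r$.*

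Every fixed interval of positive length in $[0,\infty)$ contains on the order of $r^{-d}$ of the values $r^2\lambda_i$. Thus (3.1) describes almost all eigenfunctions in any such interval, however close it is to $\mu_1$. The last assertion shows that the effect does not require a tuned noise amplitude.

Lemma 2.1 and Theorem 3.1 together identify $\lambda_1^V/r^2$ as the exact threshold for denoising uniformly over any $C^s$ neighborhood of $\mathcal M_0$. The transition steepens with the codimension, since
$$p(E)\le\frac1{1+(D-d)(1-\mu_1/E)^{d/2-1}}\qquad(E>\mu_1).$$

### 3.2. Consequences for Recovery

**Corollary 3.2.** *In the setting of Theorem 3.1, let $(\lambda_k^{\mathcal M},\phi_k)$ be an orthogonal eigenbasis of $\Delta_{\mathcal M_r}$, with $\phi_k\circ\pi$ normalized in $L^2(\nu_\beta)$.*

1. *All but $o(r^{-d})$ of the indices $k$ with $r^2\lambda^{\mathcal M}_k\le E_*$ satisfy*
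$$\sup_i|\langle u_i,\phi_k\circ\pi\rangle|^2\le p(r^2\lambda_k^{\mathcal M})+\delta.$$
2. *Let $P_{\rm cl}$ project onto the span of the $\phi_k\circ\pi$ with $r^2\lambda^{\mathcal M}_k\le E_*$. For a finite set $\mathcal I$, let $P_{\mathcal I}$ project onto the span of $\{u_i:i\in\mathcal I\}$. Then*
$$\lim_{r\to0}\ \min_{\mathcal I}\frac{\|P_{\mathcal I}-P_{\rm cl}\|_{\rm HS}^2}{\operatorname{rank}P_{\rm cl}}=\frac d{2E_*^{d/2}}\int_0^{E_*}\min\Big\{1,\frac1{p(E)}-1\Big\}E^{d/2-1}\,dE.$$

The first statement bounds the population version of the correlations plotted in [1, Figure 4a]. In the second, the limit is zero precisely when $E_*\le\mu_1$. Where $p(E)<1/2$, the oracle asymptotically does no better than to discard every eigenfunction.

We outline the construction, leaving the proofs to the appendices. We corrugate a flat torus at wavelength $r$ with random height of order $r^{1+\gamma}$, which is small in $C^s$ if $\gamma>s-1$. The corrugation transfers mass between the eigenspaces of $V$. It broadens each unperturbed level of $r^2\Delta_r$ to a width $r^{2\gamma}$, while the mean level spacing is $r^d$. Many levels overlap when $\gamma<d/2$, and the two conditions are compatible when $s<1+d/2$. We reduce the transfer of mass to a finite reversible Markov chain with stationary weights $\rho_j(E)$. Its spectral gap yields (3.1).

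## 4. Discussion and Related Work

The closest work is [1]. Recent stability results for graph Laplacians under noise or changes of measure [3, 4] give upper bounds for the leading eigenpairs. We know of no earlier proof that a positive proportion of eigenfunctions mix manifold and noise above the threshold.

Adiabatic theory for thin tubes [5, 6] reaches eigenvalues of order $r^{-2}$. For Dirichlet conditions and geometry with all derivatives bounded, it shows that transverse bands decouple to every order. This suggests that bounding only finitely many derivatives is essential to our example.

The idea that weak random coupling spreads eigenvectors according to the density of states appears in [15]. Exchange of power between modes is well studied for propagation in random waveguides [14], and kinetic limits are known for random potentials [16]. For the lattice Anderson model, delocalization results through self-consistent equations appear in [12, 13]. Our use of matrix concentration for an a priori resolvent bound follows [12]. Those two papers concern scalar potentials. Here the perturbation is a nonlinear change of geometry, and the unperturbed levels are not explicit, because the curvature of the torus moves them by much more than their spacing.

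Our main external tool is the intrinsic freeness theorem of [8]. Moving the error in a Dyson equation into the spectral parameter is an idea from [10]. Averaging over flat tori to control fine spectral statistics is in the spirit of [17], and the final variance argument is the usual one in quantum ergodicity [18].

The result has three limitations. We do not produce one manifold that works for all small $r$. We do not prove that the exponent $1+d/2$ is optimal. Finally, the bound concerns the eigenfunctions of the population Laplacian and methods that select among them. It does not apply to methods that first reconstruct $\mathcal M$, which the tube determines.

# Appendix

Throughout, $r$ is small. We write $x\lesssim y$ for $x\le Cy$, and $x\prec y$ for $x\le Cy\log^C(1/r)$. The notation $O_\prec$ is used in the same way, and $O(r^\infty)$ means $O(r^m)$ for every $m$.

## A. The Corrugated Torus

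### A.1. Construction and Expansion of the Operator

Fix $\gamma$ with $\max(s-1,d/4)<\gamma<d/2$, so that $\gamma>1$. Put $\varepsilon=r^\gamma$ and $\Gamma=\varepsilon^2$.

For radii $a=(a_1,\dots,a_d)$, let $\mathbb T_a=\prod_l\mathbb R/2\pi a_l\mathbb Z$, embedded isometrically by $\iota(x)=((a_le^{ix_l/a_l})_{l\le d},0)$. Let $e_1,\dots,e_n$ be the normal frame formed by the $d$ radial vectors and $D-2d$ constant vectors. Set
$$\Xi=\{(rm_l/a_l)_{l\le d}:m\in\mathbb Z^d\},\qquad N=r^{-d}\prod_la_l.$$
The cells of the lattice $\Xi$ have volume $1/N$. We take $a$ random, with $\hat a=(a_l^{-2})_l$ having a smooth density compactly supported in $(0,\infty)^d$.

Fix a real radial $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Let $g_{k,\alpha}$ be standard complex Gaussians, independent of $a$ and of each other except that $g_{-k,\alpha}=\overline{g_{k,\alpha}}$. The random manifold is the image of
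$$\iota_F(x)=\iota(x)+r\varepsilon\sum_{\alpha=1}^nF_\alpha(x/r)e_\alpha(x),\qquad F_\alpha(\bar x)=N^{-1/2}\sum_{k\in\Xi}\chi(k)g_{k,\alpha}e^{ik\cdot\bar x}.$$

Every derivative of $F$ has bounded variance. By Gaussian tails and a net of polynomial size, the event
$$\Omega_0=\{\|F\|_{C^{d+3}}\le\log(1/r)\}$$
has probability $1-O(r^\infty)$. On $\Omega_0$ we have $\|\iota_F-\iota\|_{C^s}\prec r^{1+\gamma-s}\to0$. Since $s\ge2$, the map $\iota_F$ is then an embedding with reach bounded below.

Project the $e_\alpha$ onto the new normal space and orthonormalize them by the inverse square root of their Gram matrix. Call the result $e^F_\alpha$. We parametrize the tube by $\iota_F(x)+r\sum_\alpha y_\alpha e_\alpha^F(x)$ with $y\in B$, and multiply functions by the square root of the density of $\nu_\beta$. This identifies $r^2\Delta_r$ with an operator $H$ on $L^2(\mathbb T_a\times B)$, whose form on $H^1$ is
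$$\int\big\langle\mathsf G(r,a,y,\mathbf j(x))\mathsf Du,\mathsf Du\big\rangle,\qquad \mathsf Du=(u,r\nabla_xu,\nabla_yu),\quad \mathbf j=\varepsilon\big((\nabla^lF)(x/r)\big)_{0\le l\le3}.$$

The matrix $\mathsf G$ is smooth near $r=0$, $\mathbf j=0$, and depends on $x$ only through $\mathbf j$. To see this, dilate $\mathbb R^D$ by $1/r$ and use the moving frame of $\iota$. Its structure equations in $\bar x=x/r$ have the constant coefficients $\pm r/a_l$. At $r=0$ we obtain the form for the graph of $\varepsilon F$ over flat $\mathbb R^d$, which is equivariant under $O(d)\times O(n)$.

Taylor expansion in $\mathbf j$ gives
$$H=H_0+W+W_2+W_3,$$
where $W$ is linear and $W_2$ is quadratic in the Gaussians. These two terms are defined on the whole probability space. Off $\Omega_0$ we set $H=H_0$. With $S=(1+V-r^2\nabla_x^2)^{-1/2}$, we have on $\Omega_0$
$$\|SWS\|\prec\varepsilon,\qquad\|SW_2S\|\prec\Gamma,\qquad\|SW_3S\|\prec\varepsilon^3.\tag{A.1}$$

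Also $\|S(H_0-V+r^2\nabla_x^2)S\|\lesssim r$. By min–max, whenever $\|\mathbf j\|_\infty=o(1)$ the eigenvalues $E_i$ of $H$ obey
$$\#\{E_i\le E\}=N\int_0^E\rho+o(N).\tag{A.2}$$

We decompose functions in the plane waves $e^{i\xi\cdot x/r}$, $\xi\in\Xi$. Translation-invariant operators, such as $H_0$, are block diagonal, with blocks $H_0(\xi)$ acting on $L^2(B)$. The block of $W$ from $\xi$ to $\zeta=\xi+k$ is
$$\varepsilon N^{-1/2}\sum_\alpha g_{k,\alpha}w_\alpha(\zeta,\xi).$$
Here $w_\alpha(\zeta,\xi)=w_\alpha(\xi,\zeta)^*$ is a bounded form on $H^1(B)$, smooth in $(r,a,\zeta,\xi)$, containing the factor $\chi(k)$.

We compute its value $w^0_\alpha$ at $r=0$. To first order in $\varepsilon$, the inverse metric changes only by $2\varepsilon\sum_\alpha y_\alpha\nabla^2F_\alpha$ in the horizontal block. The density is proportional to $e^{2\varphi}$, with $\varphi=-\frac12\beta\varepsilon\sum_\alpha y_\alpha\operatorname{tr}\nabla^2F_\alpha$. Conjugation by $e^\varphi$ adds $-\int\nabla\varphi\cdot\nabla|u|^2$ to the form. Hence
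$$\langle w^0_\alpha(\zeta,\xi)\psi,\psi'\rangle=-\chi(k)\Big[\Big(2(k\cdot\xi)(k\cdot\zeta)+\frac\beta2|k|^4\Big)\int_By_\alpha\psi\overline{\psi'}+\frac\beta2|k|^2\int_{\partial B}y_\alpha\psi\overline{\psi'}\Big].\tag{A.3}$$

Until Appendix D, $\mathbb E$ denotes expectation over the Gaussians. The covariance of $\mathbf j/\varepsilon$ is a Riemann sum for an isotropic integral. So for bounded $\xi$,
$$(\mathbb EW_2)(\xi)=\Gamma\big(w^{(2)}(\xi)+O(r)\big),$$
where $w^{(2)}(\xi)$ is symmetric, commutes with $O(n)$, and depends only on $|\xi|$.

### A.2. Bands and Transition Rates

Fix $J\ge1$ and a compact interval $I\subset(\mu_J,\mu_{J+1})$. Assume that
$$\chi(k)\ne0\quad\text{whenever }|k|^2=E-\mu_j\text{ for some }E\in I,\ j\le J.\tag{A.4}$$

For bounded $\xi$ and $j\le J$, the operator $H_0(\xi)$ has an isolated cluster of $n_j$ eigenvalues near $\mu_j+|\xi|^2$. We call it *band $j$*. Its Riesz projection is smooth in $(r,a,\xi)$. We thus get a smooth isometry $U_j(\xi)$ from $\operatorname{ran}P_j$ onto its spectral subspace, equal to the inclusion up to $O(r)$ in $H^1(B)$. Then
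$$h_j(\xi):=U_j^*H_0(\xi)U_j=\mu_j+|\xi|^2+r\tilde h_j(r,a,\xi),$$
with $\tilde h_j$ a smooth Hermitian matrix.

Fix $C_0>\sqrt{\mu_{J+1}}+1+\max_{\operatorname{supp}\chi}|k|$. Let $Q_j$ project onto band $j$ over all $\xi\in\Xi$ with $|\xi|\le C_0$, and put $Q=\sum_{j\le J}Q_j$. These projections commute with $H_0$, and $\operatorname{rank}Q\lesssim N$. Moreover,
$$H_0-E\gtrsim S^{-2}\quad\text{on }\operatorname{ran}(1-Q),\qquad E\in I.\tag{A.5}$$

For $E\in I$, $j,j'\le J$ and $|\xi|^2=E-\mu_j$, define $\Phi_{jj'}$ and $\sigma_j$ by
$$\Phi_{jj'}(t)P_j=\sum_\alpha\int P_jw^0_\alpha(\xi,\zeta)P_{j'}w^0_\alpha(\zeta,\xi)P_j\ \delta(\mu_{j'}+|\zeta|^2-E-t)\,d\zeta,$$
$$\sigma_jP_j=P_j\Big[\sum_\alpha\int w^0_\alpha(\xi,\zeta)(V+|\zeta|^2-E-i0)^{-1}w^0_\alpha(\zeta,\xi)\,d\zeta-w^{(2)}(\xi)\Big]P_j.$$
The right sides commute with $O(n)$, so they are scalars by Schur's lemma. They do not depend on the direction of $\xi$. Each $\Phi_{jj'}$ is nonnegative, bounded, compactly supported, and Lipschitz near $0$, uniformly in $E\in I$.

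The transition rates are $q_{jj'}=\pi\Phi_{jj'}(0)$, and $\operatorname{Im}\sigma_j=q_j:=\sum_{j'}q_{jj'}$. Taking traces and integrating over the sphere of $\xi$ gives $\rho_jq_{jj'}=\rho_{j'}q_{j'j}$. Therefore
$$(\mathcal Lx)_j=\sum_{j'\le J}q_{jj'}(x_j-x_{j'})$$
is self-adjoint and nonnegative for the weights $\rho_j(E)$.

**Lemma A.1.** *The kernel of $\mathcal L$ consists of the constants. Its spectral gap and the numbers $q_j$ are bounded below uniformly on $I$.*

*Proof.* By continuity in $E$, it suffices to connect each $j\ge1$ to some $j'<j$. Let $\ell$ be the spherical degree of $\mu_j$. If $\ell\ge1$, take the lowest eigenvalue $\mu_{j'}$ of degree $\ell'=\ell-1$. If $\ell=0$, take $j'=1$, of degree $\ell'=1$. In both cases $j'<j$.

Write $\mu=\mu_j$ and $\mu'=\mu_{j'}$. Choose real eigenfunctions $\psi,\psi'$ with angular parts $\operatorname{Re}(y_1+iy_2)^\ell$ and $\operatorname{Re}(y_1+iy_2)^{\ell'}$. Their radial factors are nonzero at $|y|=1$, by the Neumann condition and ODE uniqueness. Hence $I_\partial:=\int_{\partial B}y_1\psi\psi'\ne0$.

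Put $I_0=\int_By_1\psi\psi'$, $I_1=\int_B\psi'\partial_1\psi$ and $I_2=\int_B\psi\partial_1\psi'$. Let $\Lambda=\ell(\ell+n-2)$, and define $\Lambda'$ likewise. Then $I_1+I_2=I_\partial$. Testing the eigenvalue equations against $y_1\psi'$ and $y_1\psi$ gives $(\mu-\mu')I_0=I_1-I_2$. Testing them against $\partial_1\psi'$ and $\partial_1\psi$ gives
$$\mu'I_1+\mu I_2=\int_{\partial B}y_1\nabla\psi\cdot\nabla\psi'=\tfrac12(\Lambda+\Lambda'-n+1)I_\partial,$$
where the last step is integration by parts on the sphere. Eliminating $I_1$ and $I_2$,
$$(\mu-\mu')^2I_0=(\mu+\mu'-\Lambda-\Lambda'+n-1)I_\partial.$$
Since $\mu\ge\Lambda$ and $\mu'\ge\Lambda'$, we get $I_0\ne0$.

When $|\xi|^2=E-\mu$ and $|\zeta|^2=E-\mu'$, we have $4(k\cdot\xi)(k\cdot\zeta)=(\mu-\mu')^2-|k|^4$. For $\alpha=1$, the bracket in (A.3) is therefore a polynomial in $|k|^2$ with nonzero constant term. As $\zeta$ runs over its sphere, $|k|$ has positive density near the value $|\zeta|$, where $\chi\ne0$ by (A.4). Thus $q_{jj'}>0$. ∎

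## B. Equidistribution of the Unperturbed Levels

Call a Lipschitz function $f(\xi,t)$ *admissible* if it is supported in $|\xi|\le C_0+1$ and
$$|f|+|\nabla_\xi f|\le(|t|+\Gamma)^{-1},\qquad|\partial_tf|\le(|t|+\Gamma)^{-2}.$$

**Lemma B.1.** *There is $\kappa\in(0,1)$ such that, outside a set of pairs $(a,E)$, $E\in I$, of product measure $O(r^\kappa)$,*
$$\Big\|\frac1N\sum_{\xi\in\Xi}f(\xi,h_j(\xi)-E)-P_j\int f(\xi,\mu_j+|\xi|^2-E)\,d\xi\Big\|\le r^\kappa\tag{B.1}$$
*for all admissible $f$ and all $j\le J$.*

*Proof.* Let $\delta>0$ be small. First take $f=\varphi(\xi)\vartheta(t)$, where $\varphi$ has bounded support and $|\nabla^l\varphi|\lesssim_lr^{-l\delta}$. We assume $\vartheta$ is supported in an interval of length $\ell\gtrsim\Gamma r^\delta$, with $|\vartheta|\le1$ and $|\vartheta'|\lesssim1/\ell$. Let $\mathcal D(E)$ be the difference inside the norm in (B.1). By Plancherel,
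$$\int\|\mathcal D(E)\|_{\rm HS}^2\,dE\lesssim\ell^2\int\frac{\|T(\tau)-T_0(\tau)\|^2_{\rm HS}}{(1+\ell|\tau|)^2}\,d\tau,$$
where
$$T(\tau)=\frac1N\sum_\xi\varphi(\xi)e^{i\tau h_j(\xi)},\qquad T_0(\tau)=P_j\int\varphi(\xi)e^{i\tau(\mu_j+|\xi|^2)}d\xi.$$
For $|\tau|\le r^{-1/2}$, a Riemann sum estimate gives $\|T-T_0\|\lesssim r(|\tau|+r^{-\delta})\lesssim r^{1/2}$. For larger $|\tau|$, we have $\|T_0\|\lesssim|\tau|^{-d/2}\|\hat\varphi\|_1\lesssim r^{-O(\delta)}|\tau|^{-d/2}$.

To bound $T$ in the second range, expand $\mathbb E_a\|T\|_{\rm HS}^2$ as a sum over $m,m'\in\mathbb Z^d$ of size $O(1/r)$. Each term is an integral over $\hat a$ with the linear phase
$$\tau r^2\sum_l\hat a_l(m_l^2-m_l'^2).$$
Its amplitude is the density of $\hat a$ times
$$N^{-2}\varphi(\xi)\overline{\varphi(\xi')}\operatorname{Tr}\big(e^{i\tau r\tilde h_j(\xi)}e^{-i\tau r\tilde h_j(\xi')}\big).$$
This is $O(r^{2d})$, and by Duhamel's formula each $\hat a$-derivative costs $O(r^{-\delta}+r|\tau|)$. Repeated integration by parts makes the term $O(r^\infty)$, uniformly in $\tau$, unless
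$$|m_l^2-m_l'^2|\le Y:=r^{-2\delta}\big(r^{-1}+r^{-2}|\tau|^{-1}\big)\quad\text{for every }l.$$
Factoring the difference of squares shows that there are $O(r^{-1}+Y\log(1/r))$ such pairs in each coordinate. Hence $\mathbb E_a\|T\|^2_{\rm HS}\lesssim r^{-O(\delta)}(r+|\tau|^{-1})^d$. With $\kappa_0=\min(1/2,d-2\gamma)>0$, we conclude that
$$\mathbb E_a\int\|\mathcal D\|_{\rm HS}^2\,dE\lesssim\ell^2r^{-O(\delta)}\big(r^{1/2}+r^d/\ell\big)\lesssim\ell^2r^{\kappa_0-O(\delta)}.\tag{B.2}$$

Now cover the relevant bounded set of $(\xi,t)$ by a partition of unity made of such products. Use scale $r^\delta$ in $\xi$ and scale $\ell_i\asymp r^\delta(|t_i|+\Gamma)$ near $t_i$. There are $r^{-O(\delta)}$ pieces. Freezing an admissible $f$ on each piece changes it by $O(r^\delta)(|t|+\Gamma)^{-1}$.

Thus the left side of (B.1) is at most $C\sum_i\|\mathcal D_i(E)\|/\ell_i$ plus an error that is independent of $f$. That error has integral $O(r^\delta\log(1/r))$ over $E\in I$. By (B.2), the supremum over $f$ has mean $\lesssim r^{\kappa_0/2-O(\delta)}+r^\delta\log(1/r)$. Choose $\delta$ and then $\kappa$ so that this is $O(r^{2\kappa})$, and apply Markov's inequality. ∎

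We call $(a,E)$ *good* if (B.1) holds. Let $b$ index an orthonormal eigenbasis of $H_0$ in $\operatorname{ran}Q$, with momenta $\xi_b$ and eigenvalues $E+t_b$. For a good pair,
$$\sum_b\frac1{|t_b|+\Gamma}\prec N,\qquad\sum_b\frac1{(|t_b|+\Gamma)^2}\lesssim\frac N\Gamma,\qquad\sum_{\xi_b\in\Sigma}\frac1{|t_b|+\Gamma}\prec r^{\kappa/2}N,\tag{B.3}$$
where $\Sigma$ is any slab of width $r^{\kappa/2}$.

The first two bounds follow directly from (B.1). For the third, insert a cutoff to the slab with Lipschitz constant $O(r^{-\kappa/2})$. The error from (B.1) is then $O(r^{\kappa/2})$. The integral is $\prec r^{\kappa/2}$, because $|\xi|^2$ has bounded density on bounded parts of each hyperplane when $d\ge3$.

## C. Resolvent Analysis

Fix $\theta\in(0,1)$ and a good pair $(a,E)$. Put
$$\eta=\theta\Gamma,\qquad z=E+i\eta,\qquad G=(H-z)^{-1},\qquad A=Q_0-p(E)Q.$$
All estimates below are uniform over good pairs. Constants in $\prec$ and rates in $o(\cdot)$ may depend on $\theta$. Constants in $\lesssim$ do not, once $r$ is small enough in terms of $\theta$.

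**Proposition C.1.** *We have*
$$\mathbb E\operatorname{Tr}(Q\operatorname{Im}G)=\pi N\rho(E)+o(N),\qquad\mathbb E\operatorname{Tr}(A\operatorname{Im}G\,A\operatorname{Im}G)\lesssim N/\Gamma.$$

### C.1. Weighted Norms and A Priori Bounds

Let $R=(|H_0-E|+\Gamma)^{-1/2}$, and define
$$\|Y\|_-=\|RYR\|,\qquad\|Y\|_+=\|R^{-1}YR^{-1}\|.$$
Then $\|Y_1Y_2Y_3\|_+\le\|Y_1\|_+\|Y_2\|_-\|Y_3\|_+$. Let $L$ be a positive power of $1/r$, small enough that
$$L^{20}\le r^{-\kappa},\qquad L^4\Gamma\le r,\qquad L^5\Gamma\sqrt N\le1.$$
This is possible because $\gamma>\max(1,d/4)$.

Let $Q_*=\mathbf 1(|H_0-E|\le L^4\Gamma)$. Then $Q_*\le Q$, and $\operatorname{rank}Q_*\prec L^4\Gamma N$ by (B.3). From (A.5),
$$\|S^{-1}R\|\lesssim\Gamma^{-1/2},\qquad\|S^{-1}R(1-Q_*)\|\lesssim L^{-2}\Gamma^{-1/2},\qquad\|S^{-1}R(1-Q)\|\lesssim1.$$
Consequently
$$\|Y-Q_*YQ_*\|_-\lesssim\frac{\|SYS\|}{L^2\Gamma},\qquad\|Q_*YQ_*\|_-\le\frac{\|Q_*YQ_*\|}\Gamma.\tag{C.1}$$

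Set $\widetilde W=W-(1-Q)W(1-Q)$ and $\mathcal S[Y]=\mathbb E\,\widetilde WY\widetilde W$. For a centered self-adjoint Gaussian matrix $X$, write
$$\sigma(X)^2=\|\mathbb EX^2\|,\qquad v(X)^2=\sup_{\|Y\|_{\rm HS}\le1}\mathbb E|\operatorname{Tr}XY|^2.$$

**Lemma C.2.** *For translation-invariant $Y$, we have $\|S\,\mathcal S[Y]\,S\|\prec\Gamma\|Y\|_+$. The operator $X=R\widetilde WR$ is supported on a deterministic subspace of dimension $O(N^2)$, and*
$$\sigma(X)\prec1,\qquad v(X)^2\prec L^{-10}.$$

*Proof.* The coefficient blocks $\tilde w_\alpha(\zeta,\xi)$ of $\widetilde W$ vanish unless $\xi$ and $\zeta$ lie in a fixed bounded set. They have bounded rank and satisfy $\|S\tilde w_\alpha S\|\lesssim1$. This gives the dimension bound. The sums below run over that bounded set.

Put
$$\Theta(\xi)=\|S(\xi)^{-1}R(\xi)\|^2\lesssim1+\sum_{\xi_b=\xi}(|t_b|+\Gamma)^{-1}.$$
By (B.3), $\sum_\xi\Theta(\xi)\prec N$. The operator $\mathcal S[Y]$ is translation invariant, with
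$$\mathcal S[Y](\xi)=\frac\Gamma N\sum_{\zeta,\alpha}\tilde w_\alpha(\xi,\zeta)Y(\zeta)\tilde w_\alpha(\zeta,\xi).\tag{C.2}$$
The first claim follows. Taking $Y=R^2$ gives the bound on $\sigma(X)$.

The variables $g_{k,\alpha}$ are orthonormal, and their coefficients in $X$ are Hilbert–Schmidt orthogonal for distinct $k$. Hence
$$v(X)^2\lesssim\max_{k\in\Xi\cap\operatorname{supp}\chi}\frac\Gamma N\sum_\xi\Theta(\xi)\Theta(\xi+k).$$
The terms in which one factor is at most $1/r$ contribute $\prec\Gamma/r\le r$. In every other term, both $|\xi|^2$ and $|\xi+k|^2$ are within $O(r)$ of the finite set $\{E-\mu_j\}$. Since $|k|\gtrsim1$, this confines $\xi$ to boundedly many slabs of width $O(r)$. Using $\Theta(\xi+k)\lesssim1/\Gamma$ and (B.3), these terms contribute $\prec r^{\kappa/2}\le L^{-10}$. ∎

**Lemma C.3.** *On an event $\Omega\subset\Omega_0$ of probability $1-O(r^\infty)$,*
$$\|H-H_0-\widetilde W-\mathbb EW_2\|_-\prec L^{-1},\qquad\|G\|_+\prec1.$$

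*Proof.* By (A.1), $\|W-\widetilde W\|_-+\|W_3\|_-\prec\varepsilon$.

A matrix entry of $Q_*W_2Q_*$ is $\Gamma/N$ times a sum of $O(N)$ products $g_{k,\alpha}g_{k',\alpha'}$, with $k+k'$ fixed and bounded coefficients. Its variance is $O(\Gamma^2/N)$. Gaussian hypercontractivity shows that, with probability $1-O(r^\infty)$, all the centered entries are $\prec\Gamma/\sqrt N$. Then (C.1) gives
$$\|W_2-\mathbb EW_2\|_-\prec L^{-2}+N^{-1/2}\operatorname{rank}Q_*\prec L^{-1}.$$
This proves the first bound.

For the second, let $K$ be a power of $\log(1/r)$ and put $R_K=(|H_0-E|+K\Gamma)^{-1/2}$. Then $R_K\le R$ and $\|S^{-1}R_K\|\lesssim(K\Gamma)^{-1/2}$. Lemma C.2 gives $\sigma(R_K\widetilde WR_K)^2\prec1/K$, and also $\|R_K(\mathbb EW_2)R_K\|\prec1/K$. The implied powers of the logarithm do not depend on $K$.

A centered self-adjoint Gaussian matrix $X'$ of size $m$ satisfies $\mathbb P(\|X'\|\ge t)\le2me^{-t^2/2\sigma(X')^2}$ [11]. So for $K$ a large enough power, $\|R_K(H-H_0)R_K\|\le1/4$ with probability $1-O(r^\infty)$.

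A Neumann series now shows that $G_K=(H-E-iK\Gamma)^{-1}$ satisfies $\|R_K^{-1}G_KR_K^{-1}\|\le3$. With $c=i(\eta-K\Gamma)$, the resolvent identity gives
$$G=G_K+cG_K^2+c^2G_KGG_K.$$
Since $\|R_K\|^2\le(K\Gamma)^{-1}$ and $\|G\|\le1/\eta$, we obtain $\|G\|_+\le\|R_K^{-1}GR_K^{-1}\|\lesssim K/\theta$. ∎

### C.2. An Approximate Solution of the Dyson Equation

Define
$$M=\Big(H_0-z-\frac iL|H_0-E|-\Gamma\sum_j\sigma_jQ_j\Big)^{-1}.$$
The added damping $|H_0-E|/L$ keeps imaginary parts bounded below in the weighted norms. On band $j$, we have $M=m_j(H_0-E)$ with
$$m_j(t)=\big(t-i|t|/L-\Gamma(\sigma_j+i\theta)\big)^{-1}.$$
Since $q_j\gtrsim1$, we have $|m_j(t)|\asymp(|t|+\Gamma)^{-1}$. Together with (A.5), this gives $\|M\|_+\lesssim1$ and $\operatorname{Im}M\gtrsim R^2/L$.

**Lemma C.4.** *The error $\mathcal E=\mathcal S[M]-\mathbb EW_2-\Gamma\sum_j\sigma_jQ_j$ satisfies*
$$\|S\mathcal ES\|\prec\Gamma,\qquad\|Q_*\mathcal EQ_*\|\prec\Gamma/L.$$
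*For each choice of $M_1,M_2\in\{M,M^*\}$, there is $\mathsf C=\sum_jc_jQ_j$ with $|c_j|\lesssim1$ and*
$$\|\mathsf C-\mathcal S[M_1\mathsf CM_2]-A\|_-\prec(L\Gamma)^{-1}.$$

*Proof.* The first bound follows from Lemma C.2. Next let $f$ satisfy $|f(t)|\lesssim(|t|+\Gamma)^{-1}$ and $|f'(t)|\lesssim(|t|+\Gamma)^{-2}$. We claim that
$$Q_*\mathcal S[f(H_0-E)Q_{j'}]Q_*=\Gamma\sum_j\Big(\int f\,\Phi_{jj'}\,dt\Big)Q_jQ_*+O(\Gamma r^\kappa).\tag{C.3}$$

Each nonzero block $Q_*(\xi)$ lies in a single band $j$, with $\xi$ within $O(r)$ of the sphere $|\xi|^2=E-\mu_j$. Also $Q_*\widetilde W=Q_*W$, and every $\zeta$ occurring in (C.2) then has $|\zeta|<C_0$. In (C.2), replace $w_\alpha$ by $w^0_\alpha$, the isometries $U_j,U_{j'}$ by inclusions, and $\xi$ by the nearest point of the sphere. By (B.3), this costs $\prec\Gamma r$. The entries of the remaining sum combine entries of $f(h_{j'}(\zeta)-E)$ with smooth compactly supported coefficients in $\zeta$. So (B.1) gives (C.3).

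Deleting $i|t|/L$ from $m_{j'}$ changes it by a factor $1+O(1/L)$. Since $\Phi=\Phi_{jj'}$ is Lipschitz near zero, it follows that, up to errors $O_\prec(1/L)$,
$$\int m_{j'}\Phi=\int\frac{\Phi(t)\,dt}{t-i0},\qquad\Gamma\int|m_{j'}|^2\Phi=\frac{q_{jj'}}{\theta+q_{j'}},\qquad\Gamma\int m_{j'}^2\Phi=0.\tag{C.4}$$

For $|\zeta|\le C_0$, (A.5) and the smoothness of the Riesz projections give
$$M(\zeta)(1-Q(\zeta))=(V+|\zeta|^2-E)^{-1}\sum_{j>J}P_j+O(1/L)$$
as maps from $H^1(B)^*$ to $H^1(B)$. The contribution of the leading term to (C.2) is a Riemann sum of a smooth function. Adding the bands $j'\le J$ by (C.3) and (C.4), and subtracting $\mathbb EW_2$, we recover the definition of $\Gamma\sigma_j$. Thus $\|Q_*\mathcal EQ_*\|\prec\Gamma/L$.

For the last claim, note that $M$, $M^*$ and $\mathsf C$ commute. If $M_1=M_2$, take $\mathsf C=A$. Otherwise put
$$x=(\theta+\mathcal L)^{-1}\big(\mathbf 1_{j=0}-p(E)\big)_{j\le J},\qquad c_j=(\theta+q_j)x_j.$$
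The vector $\mathbf 1_{j=0}-p(E)$ has mean zero for the weights $\rho_j$. By Lemma A.1, $|x_j|\lesssim1$ uniformly in $\theta$. This is the step that determines $p(E)$. Moreover,
$$c_j-\sum_{j'}\frac{q_{jj'}c_{j'}}{\theta+q_{j'}}=((\theta+\mathcal L)x)_j=\mathbf 1_{j=0}-p(E).$$

In both cases, let $Y=\mathsf C-\mathcal S[M_1\mathsf CM_2]-A$. Then (C.3) and (C.4) give $\|Q_*YQ_*\|\prec1/L$. Since $\|M_1\mathsf CM_2\|_+\lesssim1/\Gamma$, Lemma C.2 gives $\|SYS\|\prec1$. Now apply (C.1). ∎

### C.3. Proof of Proposition C.1

We use intrinsic freeness in the following form.

**Lemma C.5.** *Let $X$ be a centered self-adjoint Gaussian operator supported on a fixed finite-dimensional subspace. Let $Z$ and $\mathsf M$ be bounded operators with $\operatorname{Im}Z\ge\lambda>0$, with $\operatorname{Im}\mathsf M$ positive and invertible, and with $\mathsf M^{-1}=-Z-\mathbb EX\mathsf MX$. Then*
$$\|\mathbb E(X-Z)^{-1}-\mathsf M\|\le\sigma(X)^2v(X)^2\lambda^{-5}(1+\|Z\|/\lambda)^2.$$

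*Proof.* In finite dimension, [8, Theorem 2.8] states that the expected resolvent of $X$ and that of its free semicircular model differ by at most $\sigma^2v^2\|(\operatorname{Im}Z)^{-5}\|$. The free resolvent is the unique solution with positive imaginary part of the stated equation [9, 10]. So it equals $\mathsf M$.

In general, write $Z$ in blocks relative to the supporting subspace and its complement. The Schur complement $Z'=Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}$ has $\operatorname{Im}Z'\ge\lambda$. For $Y$ supported on the first block with $\operatorname{Im}Y\le0$,
$$(Y-Z)^{-1}=(0\oplus-Z_{22}^{-1})+T_1(Y-Z')^{-1}T_2.$$
Here $T_1,T_2$ do not depend on $Y$ and have norm at most $1+\|Z\|/\lambda$. The first diagonal block of the left side is $(Y-Z')^{-1}$. Apply this to $Y=X$ and to $Y=-\mathbb EX\mathsf MX$, and use the finite-dimensional case with $Z'$. ∎

*Proof of Proposition C.1.* **Step 1: a model resolvent.** Put $Z=-M^{-1}-\mathcal S[M]$ and $G'=(\widetilde W-Z)^{-1}$. Then
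$$-Z=H_0-z-i|H_0-E|/L+\mathbb EW_2+\mathcal E.$$
By Lemma C.4 and (C.1), $\|Q_*\mathcal EQ_*\|\le\eta/2$ and $\|\mathcal E-Q_*\mathcal EQ_*\|_-\prec L^{-2}$. Therefore
$$R(\operatorname{Im}Z)R\ge R\big(\eta/2+|H_0-E|/L\big)R-O_\prec(L^{-2})\ge\frac1{2L}.$$
In particular, $\|G'\|_+\le2L$ always. Also $\|Z\|_-\prec1$.

On $\Omega$, Lemmas C.3 and C.4 give $\|G'^{-1}-G^{-1}\|_-\prec1/L$. A Neumann series then yields
$$\|G'-G\|_+\prec1/L\quad\text{on }\Omega.\tag{C.5}$$

**Step 2: two resolvents.** Let $M_1,M_2,\mathsf C$ be as in Lemma C.4. Set $(G_i,G_i',Z_i,s_i)=(G,G',Z,1)$ if $M_i=M$, and $(G^*,G'^*,Z^*,-1)$ if $M_i=M^*$. Put
$$Y=M_1\mathsf CM_2,\qquad A'=\mathsf C-\mathcal S[Y],\qquad t=\Gamma/L^2,$$
and consider
$$\mathbf W=\begin{pmatrix}s_1\widetilde W&0\\0&s_2\widetilde W\end{pmatrix},\qquad\mathbf M=\begin{pmatrix}s_1M_1&tY\\0&s_2M_2\end{pmatrix},\qquad\mathbf Z=\begin{pmatrix}s_1Z_1&ts_1s_2A'\\0&s_2Z_2\end{pmatrix}.$$
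Direct multiplication gives $\mathbf M^{-1}=-\mathbf Z-\mathbb E\mathbf W\mathbf M\mathbf W$. The operator $(\mathbf W-\mathbf Z)^{-1}$ has diagonal blocks $s_iG_i'$ and upper right block $tG_1'A'G_2'$.

We have $\|tY\|_++\|tA'\|_-\prec L^{-2}$. So $R^{-1}\mathbf MR^{-1}$ and $R\mathbf ZR$ both have imaginary part $\gtrsim1/L$. Passing from $R\widetilde WR$ to $R\mathbf WR$ preserves $\sigma$ and increases $v$ by at most a factor $\sqrt2$. Lemmas C.2 and C.5 give
$$\|\mathbb E(\mathbf W-\mathbf Z)^{-1}-\mathbf M\|_+\prec L^{-10}L^7=L^{-3}.$$
Reading off the blocks,
$$\|\mathbb EG'-M\|_+\prec L^{-3},\qquad\|\mathbb EG_1'A'G_2'-Y\|_+\prec(L\Gamma)^{-1}.$$

The complement of $\Omega$ contributes $O(r^\infty)$ to these expectations. On $\Omega$, use (C.5) and $\|A'-A\|_-\prec(L\Gamma)^{-1}$ to remove the primes. We obtain
$$\|\mathbb E[\mathbf 1_\Omega G]-M\|_+\prec L^{-1},\qquad\|\mathbb E[\mathbf 1_\Omega G_1AG_2]-M_1\mathsf CM_2\|_+\prec(L\Gamma)^{-1}.\tag{C.6}$$

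**Step 3: traces.** By (B.3), $RQR$ and $RAR$ have trace norm $\prec N$. Pairing (C.6) with $Q$ and $A$ therefore leaves errors $o(N)$ and $o(N/\Gamma)$, respectively. The traces are always $O(N\eta^{-2})$, so the indicator can be dropped.

By (B.1), $\operatorname{Tr}(Q\operatorname{Im}M)=\pi N\rho(E)+o(N)$. Here smoothing the cutoff at $|\xi|=C_0$ costs $O(N/L)$, because $\operatorname{Im}m_j=O(1/L)$ there. Finally, (B.3) gives
$$|\operatorname{Tr}(AM_1\mathsf CM_2)|\lesssim\sum_b(|t_b|+\Gamma)^{-2}\lesssim N/\Gamma.$$
Expanding $\operatorname{Im}G=(G-G^*)/2i$ completes the proof. ∎

## D. Proofs of the Main Results

*Proof of Theorem 3.1.* Expectations now include $a$. We identify the $u_i$ with eigenvectors of $H$, with eigenvalues $E_i=r^2\lambda_i$. For a bounded set $I'$, put
$$\mathcal V(I')=r^d\sup\sum_{E_i\in I'}\big(\|\Pi u_i\|^2-p(E_i)\big)^2,$$
where the supremum is over orthonormal eigenbases. We first show that $\mathbb E\mathcal V(I)\to0$ for the interval $I$ of Appendix A.2.

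**Step 1: most eigenvalues are near good energies.** Let $\mathcal G_a\subset I$ be the set of good energies, and put
$$\omega_i=\frac1\pi\int_{\mathcal G_a}\frac{\eta\,dE}{(E_i-E)^2+\eta^2}\in[0,1].$$
Lemma B.1 and Proposition C.1 give
$$\mathbb E\sum_i\omega_i\|Qu_i\|^2=(\mathbb EN)\int_I\rho+o(r^{-d}).$$
Eigenvalues farther than $\delta$ from $I$ contribute $O(\eta/\delta)\operatorname{rank}Q=o(N)$. By (A.2), the other eigenvalues outside $I$ number $O(\delta N)+o(N)$, and those inside number $N\int_I\rho+o(N)$. Since $\delta$ is arbitrary,
$$\mathbb E\sum_{E_i\in I}(1-\omega_i)=o(r^{-d}).\tag{D.1}$$

The Poisson kernel has mass less than $1/4$ outside $[-4\eta,4\eta]$ and is at most $1/(\pi\eta)$. So if $\omega_i\ge1/2$, then $\mathcal G_a\cap[E_i-4\eta,E_i+4\eta]$ has measure at least $\eta/2$.

**Step 2: the variance.** For $E_i\in I$, (A.1) gives $\|S(H_0-E_i)u_i\|\prec\varepsilon$. By (A.5), $\|(1-Q)u_i\|\prec\varepsilon$. On $\operatorname{ran}Q$, the projection $Q_0$ differs from the fiber average $P_0$ by $O(r)$. Also $P_0$ differs from $\Pi$ by $o(1)$, since the density is constant up to a factor $1+o(1)$. Thus, uniformly for $|E-E_i|\le4\eta$,
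$$\langle Au_i,u_i\rangle=\|\Pi u_i\|^2-p(E_i)+o(1).$$

In any eigenbasis, all terms in the expansion of the following trace are nonnegative. Keeping the diagonal ones gives
$$\operatorname{Tr}(A\operatorname{Im}G\,A\operatorname{Im}G)\ge(17\eta)^{-2}\sum_{|E_i-E|\le4\eta}\langle Au_i,u_i\rangle^2.$$
Integrating over $\mathcal G_a$ and using Step 1,
$$\mathcal V(I)\lesssim r^d\eta\int_{\mathcal G_a}\operatorname{Tr}(A\operatorname{Im}G\,A\operatorname{Im}G)\,dE+r^d\sum_{E_i\in I}(1-\omega_i)+o(1).$$
By Proposition C.1 and (D.1), $\limsup_{r\to0}\mathbb E\mathcal V(I)\lesssim\eta/\Gamma=\theta$. The constant is independent of $\theta$, so the limit is zero.

**Step 3: choice of the manifolds.** Fix an integer $l>\mu_1$. Take $a$ supported within $1/l$ of the radii of $\mathcal M_0$. Remove from $[0,l]$ open neighborhoods of the $\mu_j$, $j\ge1$, on which $\rho$ has total integral at most $1/l$. Choose $\chi$ satisfying (A.4) on each remaining interval above $\mu_1$.

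Step 2 applies to those intervals. Lemma 2.1 applies below $\mu_1$, and (A.2) bounds the removed part. Hence, for both noise laws,
$$\limsup_{r\to0}\mathbb E\mathcal V([0,l])\le C/l,\tag{D.2}$$
with $C$ independent of $l$.

For $t\in[1,2]$, the same random manifold is an instance of the construction at amplitude $tr$, with $\chi$ replaced by $\chi_t(k)=t^{-1-\gamma-d/2}\chi(k/t)$. Choose $\chi$ so that every $\chi_t$ satisfies (A.4). Then (D.2) holds for the corresponding quantity $\mathcal V_t$. On $\Omega_0$, min–max bounds $\mathcal V_t([0,l])$ uniformly in $t$ and $r$. So by Fatou's lemma, (D.2) also holds for $\mathbf 1_{\Omega_0}\int_1^2\mathcal V_t([0,l])\,dt$.

By Markov's inequality, for every $r$ below some $r_l>0$ there is a realization in $\Omega_0$ with
$$\mathcal V([0,l])+\int_1^2\mathcal V_t([0,l])\,dt\le C'/l$$
for both noise laws. After decreasing $r_l$, it also has $\|\mathbf j\|_\infty\le1/l$ and lies within $C'/l$ of $\mathcal M_0$ in $C^s$. Let $l=l(r)\to\infty$ slowly enough that $r<r_{l(r)}$, and call this realization $\mathcal M_r$.

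Chebyshev's inequality gives (3.1). It also gives (3.1) at every amplitude $tr$ with $\mathcal V_t([0,l])\le l^{-1/2}$. The remaining $t$ have measure $O(l^{-1/2})$. ∎

*Proof of Corollary 3.2.* For part 1, suppose that $|\langle u_i,\phi_k\circ\pi\rangle|^2>p(r^2\lambda_k^{\mathcal M})+\delta$. Since $\phi_k\circ\pi$ is a Sasaki eigenfunction, Lemma 2.1 forces $r^2|\lambda_i-\lambda_k^{\mathcal M}|=o(1)$. Hence $\|\Pi u_i\|^2>p(E_i)+\delta/2$. By (3.1), there are $o(r^{-d})$ such indices $i$. The $\phi_k\circ\pi$ are orthogonal for $\nu_0$, and $d\nu_\beta/d\nu_0=1+O(r)$. By Bessel's inequality, each such $i$ accounts for $O(1/\delta)$ indices $k$.

For part 2, put $p_i=\|P_{\rm cl}u_i\|^2$. Then
$$\|P_{\mathcal I}-P_{\rm cl}\|_{\rm HS}^2=\sum_{i\in\mathcal I}(1-p_i)+\sum_{i\notin\mathcal I}p_i,$$
so the minimum is $\sum_i\min(p_i,1-p_i)$.

If $E_i\le E_*-\delta$, Lemma 2.1 places $\Pi u_i$ within $o(1)$ of $\operatorname{ran}P_{\rm cl}$. Thus $p_i=\|\Pi u_i\|^2+o(1)$ for these $i$. By (3.1) and (A.2), letting $\delta\to0$,
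$$\sum_{E_i\le E_*}p_i=N\int_0^{E_*}\rho_0+o(N)=\operatorname{rank}P_{\rm cl}+o(N).$$
The last equality holds because the metric of $\mathcal M_r$ converges uniformly to the flat one. Since $\sum_ip_i=\operatorname{rank}P_{\rm cl}$, the indices with $E_i>E_*$ contribute $o(N)$.

The minimum is therefore $N\int_0^{E_*}\min(p,1-p)\rho+o(N)$. Substituting $\rho=\rho_0/p$ and dividing by $\operatorname{rank}P_{\rm cl}$ gives the stated limit. ∎
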